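# Exponential Adaptive Tracking and Identification of Fully Actuated $s$-Sparse Dynamics Take Exactly $2s$ Integrators under Sparse Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the dynamic order and the excitation that adaptive control with sparse identification requires. The plant is fully actuated, its drift is a bounded combination of at most $s$ out of $p\ge2s$ known functions, and the initial tracking error lies in a prescribed ball. Controllers may be time-varying and may use sliding modes, but have no jumps or delays. We show that tracking and identification can be made uniformly exponential and robust with $q$ integrators if and only if $q\ge 2s$ and every $2s$ columns of the library are persistently exciting along the reference. A Lipschitz update law attains this bound with no bias and no history stack. In contrast, a differentiable controller with the same guarantee needs $p$ integrators and excitation of the entire library, even if $s=1$. With $2s+1$ integrators, a preview of the reference, and a large feedback gain, any convergence rate can be assigned. No claim of computational efficiency is made.

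## I. Introduction

When the structure of a plant is unknown, a common remedy is to expand its dynamics over a large library and let the controller find the coefficients. Classical adaptive control pays for every candidate. A library of $p$ functions takes $p$ integrators, and exponential convergence requires persistent excitation (PE) of all $p$ regressors [1]. Concurrent learning [2] and integral concurrent learning (ICL) [3] confine the excitation to a finite interval, but the recorded data must still have rank $p$. These costs are incurred even if only $s\ll p$ candidates occur in the plant.

Sparsity is exploited offline by sparse identification of nonlinear dynamics [4] and online by zero-attracting filters [5]. Satharasi et al. [6] bring it into a tracking loop by adding an $\ell_1$ sliding-mode term to ICL. Assuming a full-rank history stack, they obtain an ultimate bound that grows with the penalty and with $p$. They also observe chattering and suggest smoothing the signum term. Forgetting and parameter switches are studied in [7]. Mirror-descent laws favor sparse models [8] and admit regret bounds logarithmic in $p$ [9]. All of these online laws store $p$ estimates. Compressed adaptive filters [10], [11] store fewer, but do not address exact tracking or minimal order.

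It is therefore natural to ask how much order and excitation sparsity can save, and whether nonsmoothness is essential to the saving. For static linear measurements, $2s$ numbers are necessary and sufficient to determine an $s$-sparse vector [12, Ch. 2]. This fact gives neither bound in closed loop. A controller can encode data nonlinearly, so linear algebra gives no lower bound. It also cannot choose its regressors, and it must keep cancelling the uncertainty while it processes new data. In output regulation, minimal orders have been obtained for smooth controllers, and it has been noted that nonsmooth ones might do better [13].

This paper answers both questions for fully actuated plants, bounded initial tracking errors, and controllers described by time-varying differential equations or inclusions. The objective is robust, uniformly exponential tracking and identification.

1. The objective can be met with $q$ integrators if and only if $q\ge2s$ and every $2s$ columns of the library are PE along the reference (Theorem 4). A Lipschitz law suffices, and sliding modes improve neither condition.
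2. A differentiable controller needs $q\ge p$ and PE of all $p$ columns (Theorem 5). Thus the savings require a loss of differentiability, but not a loss of continuity.
3. If the reference is sparsely exciting and previewed, then $2s+1$ integrators and a large feedback gain achieve any prescribed rate (Theorem 2).

The main difficulty is that $2s$ integrators are already needed to hold the estimate, so none are left to accumulate evidence or to remember a step size. The law developed here moves its state out and back along finitely many directions, at a speed limited by a scalar residual. An excursion nearly cancels unless it passes close to the true value. If it does pass close, convexity of the norm turns the failure to return into progress. Superposing this mechanism over a geometric sequence of scales gives exponential stability.

Residual-driven search has precedents in [14], [15]. The prescribed-rate law compresses Kreisselmeier's filter [16] by a genericity argument of the kind used in [17], [18]. The order bound adapts the van Kampen–Flores construction [19] and the use of the Borsuk–Ulam theorem for continuous encodings [20].

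## II. Problem Formulation

Consider the system
$$
\dot x=Y(x)\theta+g(x)u+d(t),\tag{1}
$$
where $x\in\mathbb R^n$, the library $Y(x)\in\mathbb R^{n\times p}$ and the matrix $g(x)$ are known, and $d$ is measurable with $\|d(t)\|\le\bar d$ for a given $\bar d>0$. The unknown parameter belongs to
$$
\Theta:=\{\theta\in\mathbb R^p:\ \|\theta\|_0\le s,\ \|\theta\|\le r_\theta\},\qquad 1\le s\le p/2,\quad r_\theta>0 .
$$
Here $\|\cdot\|_0$ counts nonzero entries, $\|\cdot\|$ is the Euclidean or induced norm, and $a_+:=\max\{a,0\}$. The following assumption is in force throughout.

**Assumption 1.** The maps $Y$ and $g$ are locally Lipschitz, and $g$ has a locally Lipschitz right inverse. The reference $x_d$ is continuously differentiable, and $x_d$ and $\dot x_d$ are bounded.

Let $e:=x-x_d$ and $Y_d(t):=Y(x_d(t))$, and fix any $r_e>0$. Let $\bar Y>0$ bound $\|Y\|$ on the ball of radius $r_e+\sup\|x_d\|$. Let $L>0$ be a Lipschitz constant both for $Y$ on that ball and for $Y_d$. The signal $u_e:=g(x)u-\dot x_d$ can be assigned freely, and
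$$
\dot e=Y(e+x_d)\theta+u_e+d .
$$

A *controller of order $q$* is a system
$$
(u_e,\dot\zeta)\in\mathcal F(t,e,\zeta),\qquad \hat\theta=D(t,e,\zeta),\qquad \zeta\in\mathbb R^q .\tag{2}
$$
The map $\mathcal F$ is upper semicontinuous with nonempty compact convex values, and the maps $D(t,\cdot,\cdot)$ are equicontinuous on bounded sets. Sliding modes are thus allowed in both the input and the update law.

The controller is *Lipschitz* if $\mathcal F$ is single-valued and $\mathcal F,D$ are piecewise continuous in $t$ and locally Lipschitz in $(e,\zeta)$, uniformly in $t$. Convexifying at the switching instants puts it in the form (2) without changing its solutions. A Lipschitz controller is *differentiable* if $\mathcal F$ and $D$ are differentiable in $(e,\zeta)$.

**Definition 1.** A controller *learns $\Theta$ exponentially*, at rate $\lambda>0$, if there are a constant $c>0$ and a bounded map $h:[0,\infty)\times\Theta\to\mathbb R^q$, Lipschitz in $\theta$ uniformly in $t$, with the following property. For all $\theta\in\Theta$, $t_0\ge0$, $\|e(t_0)\|\le r_e$, and $\zeta(t_0)\in\mathbb R^q$, every solution satisfies
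$$
\|e(t)\|+\|\tilde\theta(t)\|+\|z(t)\|\le c\exp(-\lambda(t-t_0))\big(\|e(t_0)\|+\|z(t_0)\|\big)+c\sup_{[t_0,t]}\|d\|,\tag{3}
$$
where $\tilde\theta:=\theta-\hat\theta$ and $z:=\zeta-h(t,\theta)$.

**Remark 1.** Since $t_0$ and $\zeta(t_0)$ are arbitrary, such a controller recovers after any change of $\theta$, including a change of support. A small nonsparse tail of the parameter can be absorbed in $d$, and causes a proportional ultimate error.

Let $\Sigma$ be the set of unit vectors in $\mathbb R^p$ with at most $2s$ nonzero entries. For a matrix $Z$ with $p$ columns, let $\sigma(Z):=\min_{v\in\Sigma}\|Zv\|$.

**Assumption 2 (sparse excitation).** There exist $T,\mu>0$ such that
$$
\int_t^{t+T}\|Y_d(\tau)v\|^2\,d\tau\ge\mu\qquad\text{for all }t\ge0,\ v\in\Sigma .\tag{4}
$$

Ordinary PE requires (4) for all unit vectors. Section VI shows that the two conditions differ for standard libraries.

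## III. Parameter Estimator Design

Both estimators in this section keep $\hat\theta$ in $\Theta$. They are used with the certainty-equivalence law of [6],
$$
u_e=-Y(x)\hat\theta-ke,\qquad kr_e>2r_\theta\bar Y+\bar d .\tag{5}
$$
The error dynamics are
$$
\dot e=-ke+Y(x)\tilde\theta+d,\tag{6}
$$
and the gain condition makes the ball $\|e\|\le r_e$ forward invariant.

**Lemma 1.** If $Z\in\mathbb R^{q\times p}$ and $\sigma(Z)\ge\sigma_0>0$, then there is a map $D_Z:\mathbb R^q\to\Theta$ with $D_Z(Z\theta)=\theta$ for all $\theta\in\Theta$. It depends continuously on $Z$ and has a Lipschitz constant $L_D$ that depends only on $p$ and $\sigma_0$.

*Proof.* Define a vector $y(\zeta)$ by McShane's formula
$$
y_j(\zeta):=\min_{\vartheta\in\Theta}\big(\vartheta_j+\|\zeta-Z\vartheta\|/\sigma_0\big).
$$
Each $y_j$ is $\sigma_0^{-1}$-Lipschitz and continuous in $Z$. Since $\|Z(\theta-\vartheta)\|\ge\sigma_0|\theta_j-\vartheta_j|$, we have $y(Z\theta)=\theta$.

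Next, replace $y_j$ by $\operatorname{sign}(y_j)(|y_j|-y^*)_+$, where $y^*$ is the $(s+1)$th largest of the $|y_j|$, and project radially onto the ball of radius $r_\theta$. Both operations are Lipschitz and fix $\Theta$, and the result lies in $\Theta$. ∎

Let $T_1:=T+2$ and $\chi(\tau):=\min\{1,\tau,T_1-\tau\}$ for $\tau\in[0,T_1]$.

**Lemma 2.** Suppose that Assumption 2 holds and $\|v\|_0\le2s$. If $y$ is absolutely continuous and $\dot y=Y_dv+f$ on $I=[t,t+T_1]$, then
$$
\mu\|v\|\le(\bar Y+L)\int_I(\|y\|+\|f\|).
$$

*Proof.* The function $\varphi(\tau):=\chi(\tau-t)Y_d(\tau)v$ vanishes at the ends of $I$. Both $\varphi$ and $\dot\varphi$ are bounded by $(\bar Y+L)\|v\|$. By (4) and integration by parts,
$$
\mu\|v\|^2\le\int_I\varphi^\top Y_dv=-\int_I\dot\varphi^\top y-\int_I\varphi^\top f .\qquad∎
$$

### A. A Scalar Residual

Fix $q\ge2s$ and $A\in\mathbb R^{q\times p}$ with $\sigma(A)>0$, such as a Vandermonde matrix with distinct nodes. The first estimator has the form
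$$
\hat\theta=D_A(\zeta),\qquad \rho=\|e\|+\|\zeta-A\hat\theta\|,\qquad \dot\zeta=F(t,\zeta,\rho).\tag{7}
$$
For the analysis, define $z:=\zeta-A\theta$, $\kappa:=\bar YL_D/k$, and $m:=(\|e\|-\kappa\|z\|)_+$.

**Lemma 3.** Under Assumption 2 there is a constant $C\ge1+T_1$, depending only on $A,L_D,k,r_\theta,\bar Y,L,T,\mu$, with the following property. Along every solution of (6), (7) with $\|e\|\le r_e$ and $\|\dot\zeta\|\le\rho$,
$$
\rho\le C\|z\|+m,\tag{8}
$$
$$
\dot m\le-km+C(\|\dot\zeta\|+\|d\|)\quad\text{almost everywhere},\tag{9}
$$
$$
\|z(t)\|\le\frac C{T_1}\int_t^{t+T_1}(\rho+\|d\|).\tag{10}
$$

*Proof.* The map $\zeta\mapsto\|\zeta-AD_A(\zeta)\|$ is Lipschitz with constant $L_1:=1+\|A\|L_D$ and vanishes at $A\theta$. Hence $\rho\le(L_1+\kappa)\|z\|+m$, which is (8).

Since $\|\tilde\theta\|\le L_D\|z\|$, equation (6) gives $\frac d{dt}\|e\|\le-k(\|e\|-\kappa\|z\|)+\|d\|$. This yields (9) where $m>0$. Where $m=0$, we have $\dot m=0$ almost everywhere.

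For $\tau\in I=[t,t+T_1]$ we have $\|\zeta(\tau)-\zeta(t)\|\le\int_I\rho$. Therefore $\dot e(\tau)=Y_d(\tau)\tilde\theta(t)+f(\tau)$ with
$$
\|f\|\le(k+2r_\theta L)\|e\|+\bar YL_D\int_I\rho+\|d\| .
$$
The vector $\tilde\theta(t)$ is $2s$-sparse, so Lemma 2 bounds its norm by a constant times $\int_I(\rho+\|d\|)$. Finally, for every $\tau\in I$,
$$
\|z(t)\|\le\|A\|\|\tilde\theta(t)\|+\rho(\tau)+L_1\int_I\rho .
$$
Averaging over $\tau$ gives (10). ∎

The constant $C$ does not depend on $F$, so it can be used to design $F$.

### B. Contraction at a Single Scale

Set
$$
Q:=5C^2,\qquad r:=\frac1{24Q^2},\qquad \beta:=\min\Big\{r,\frac{kr}{32C}\Big\}.
$$
Let $\mathcal V$ be a finite set of unit vectors such that every unit vector in $\mathbb R^q$ is within $r$ of $\mathcal V$. Set
$$
J:=\lfloor2/r\rfloor+1,\qquad P:=J|\mathcal V|,\qquad \varepsilon:=\frac1{40P},\qquad \nu:=\min\Big\{\frac{r\beta}5,\frac\varepsilon{2T_1}\Big\},
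$$
and let $\psi(y):=\min\{1,4\operatorname{dist}(y,\mathbb Z)\}$.

A *stroke* with unit direction $v$ and radius $b\ge r$ applies
$$
\dot\zeta=\min\{\beta,(\rho-Cb-r)_+\}\;\psi\Big(\frac{\nu\tau-v^\top\zeta}{\varepsilon}\Big)\,v,\qquad 0\le\tau<2/\nu,\tag{11}
$$
where $\tau$ is the time since the stroke began. The zeros of $\psi$ act as barriers that travel at speed $\nu$. They regulate the distance covered, even though $\rho$ is irregular and may vanish intermittently.

A *probe* in direction $v$ is the stroke $(v,r)$ followed by the stroke $(-v,Qr)$. A *round* consists of one probe for each $v\in\mathcal V$. Let $F_0(t,\zeta,\rho)$ be the field that performs $J$ rounds on $[0,H_0)$, where $H_0:=4P/\nu$, and is zero afterwards. It has a global Lipschitz constant $L_0$ in $(\zeta,\rho)$, is bounded by $\beta$, and vanishes for $\rho\le r$.

**Lemma 4.** Let $a\in\mathbb R^q$, let $\rho\ge0$ be continuous, let $\dot\zeta=F_0(t,\zeta,\rho(t))$, and put $z=\zeta-a$. Suppose that
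$$
\rho(t)\le C\|z(t)\|+r,\qquad \|z(t)\|\le\frac C{T_1}\int_t^{t+T_1}\rho\;+r\tag{12}
$$
for $t\in[0,H_0]$ and $t\in[0,H_0-T_1]$, respectively. If $\|z(0)\|\le1$, then $\|z(H_0)\|\le1/4$.

*Proof.*

*Part 1 – One stroke.* During a stroke, $z$ moves monotonically along $v$. We claim:

- (S1) The distance traveled is at most $2+\varepsilon$.
- (S2) Once $\|z\|\le b$, the state is constant for the rest of the stroke.
- (S3) If $Qb<\|z\|\le4$ throughout, the distance traveled is at least $2-2\varepsilon$.

Let $\alpha$ denote the first factor in (11), and let $y:=(\nu\tau-v^\top\zeta)/\varepsilon$. Then $\varepsilon\dot y=\nu-\alpha\psi(y)$, and the distance traveled is $2-\varepsilon\Delta y$, where $\Delta y$ is the total change of $y$.

At integer values of $y$ we have $\dot y>0$. Hence $\Delta y\ge-1$, which proves (S1).

By (12), $\|\dot z\|\le\alpha\le C(\|z\|-b)_+$. Gronwall's inequality applied to $(\|z\|-b)_+$ proves (S2).

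For (S3), consider any window of length $T_1$ inside the stroke. By (12), the mean of $\rho$ on it is at least $(Qb-r)/C\ge4Cb$. Thus the mean of $(\rho-Cb-r)_+$ is at least $2Cb$. Since $\rho\le5C$, we have $\alpha\ge\beta(\rho-Cb-r)_+/(5C)$, so the mean of $\alpha$ is at least $2r\beta/5>\nu$.

Suppose that $y$ crosses an interval $[j+\frac14,j+\frac34]$ upward, where $j\in\mathbb Z$. After its last visit to the left endpoint before completing the crossing, $y$ stays in the interval for a time of at least $\varepsilon/(2\nu)\ge T_1$. There $\psi=1$, so $y$ has a negative increment over the first $T_1$ units of that time, a contradiction. Hence no such crossing occurs and $\Delta y\le2$, which proves (S3).

*Part 2 – One probe.* Let a probe start at $z^-$ with $\|z^-\|\le9/8$, and write $z=z^-+\ell v$. By (S1), $\|z\|\le4$ throughout. Let the outward stroke end at $\ell_1$, let the return stroke end at $\ell_2$, and put $z^+:=z^-+\ell_2v$.

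If the outward stroke meets the ball $\|z\|\le Qr$ at some $\ell^\circ\ge0$, then (S2) for the return stroke gives $\ell_2\ge\ell^\circ$. Otherwise, (S3) gives $\ell_1\ge2-2\varepsilon$, and (S1) gives $\ell_2\ge-3\varepsilon$. Thus $\ell_2\ge-3\varepsilon$ in both cases. Moreover,
$$
\|z^-+\ell v\|\le Qr\ \text{ for some }\ell\in[0,2-2\varepsilon]\quad\Longrightarrow\quad\|z^+-z^-\|\ge\|z^-\|-Qr,\tag{13}
$$
because the hypothesis rules out the second case, and $\ell^\circ\ge\|z^-\|-Qr$ in the first.

We next show that
$$
\|z^+\|\le\tfrac18\qquad\text{or}\qquad\|z^+\|\le\|z^-\|-\tfrac12\|z^+-z^-\|+5\varepsilon .\tag{14}
$$
If $|\ell_2|\le3\varepsilon$, the second alternative follows from the triangle inequality.

Suppose instead that $\ell_2>3\varepsilon$ and $\|z^+\|>1/8$. By (S1), the return stroke traveled less than $2-2\varepsilon$. By (S3), it met the ball of radius $Q^2r=1/24$ at some $\ell^*>\ell_2$, and $\ell^*-\ell_2\le\|z^+\|+1/24$. The convex function $\ell\mapsto\|z^-+\ell v\|$ therefore has mean slope at most
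$$
-\frac{\|z^+\|-1/24}{\|z^+\|+1/24}\le-\frac12
$$
on $[\ell_2,\ell^*]$. By convexity, the same bound holds on $[0,\ell_2]$, which proves (14).

*Part 3 – All rounds.* Let $z_0,\dots,z_P$ be the values of $z$ at the probe boundaries. Since $5\varepsilon P=1/8$, induction with (14) gives $\|z_j\|\le9/8$ for all $j$. It also gives $\|z_P\|\le1/4$ if some $\|z_j\|\le1/8$.

Assume that every $\|z_j\|>1/8$. Summing (14) gives $\sum_j\|z_{j+1}-z_j\|\le2$. Since $J>2/r$, some round contributes less than $r$ to this sum.

Let that round start at $z^\circ$, and choose $v\in\mathcal V$ within $r$ of $-z^\circ/\|z^\circ\|$. The probe in direction $v$ starts at a point $z_j$ within $r$ of $z^\circ$, so
$$
\big\|z_j+\|z^\circ\|v\big\|\le r+\tfrac98r\le Qr .
$$
By (13), this probe displaces $z$ by at least $1/8-Qr>r$, a contradiction. ∎

### C. The Minimal-Order Update Law

The constants are selected in the following order. Choose $H\ge H_0$ with $\exp(-kH)\le1/4$, and set $M:=2C\exp(2C^2H)$. Then choose an integer $K$ so large that $\eta:=2^{-K}$ and $\eta':=\eta H\exp(L_0H)$ satisfy
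$$
\eta\le\min\Big\{\frac\beta2,\frac r{2M}\Big\},\qquad C(\eta+\eta')\le\frac r2 .\tag{15}
$$

Call $[jH,(j+1)H)$ the $j$th *epoch*, and give it the set of scales $\Delta_j:=\{2^{Ki-j}:i\in\mathbb Z\}$. With $\phi(\rho):=\min\{1,(2-\rho/M)_+\}$, the update law on the $j$th epoch is
$$
F(t,\zeta,\rho):=\sum_{\delta\in\Delta_j}\delta\,\phi(\rho/\delta)\,F_0(t-jH,\ \zeta/\delta,\ \rho/\delta).\tag{16}
$$

The term of scale $\delta$ vanishes unless $r\delta<\rho<2M\delta$. These intervals are disjoint by (15), so at most one term is active, and $\|F\|\le\beta\delta\le\rho$. All terms share one Lipschitz constant, so $F$ is globally Lipschitz in $(\zeta,\rho)$. It is piecewise continuous and $KH$-periodic in $t$. It depends on the reference only through the constants $\bar Y,L,T,\mu$.

### D. An Update Law with a Prescribed Rate

If the reference is known in advance, the search can be replaced by a filter. Given $\lambda>0$ and a gain $W(t)\in\mathbb R^{q\times n}$, let $Z$ solve $\dot Z=-2\lambda Z+WY_d$, and consider
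$$
\dot\zeta=-2\lambda\zeta+W(t)\big(Y_d\hat\theta+ke\big),\qquad \hat\theta=D_{Z(t)}(\zeta).\tag{17}
$$
The matrices $W$ and $Z$ are gains determined by the reference. They contain no measured data.

**Lemma 5.** Under Assumption 2, there are a bounded Lipschitz $W$ and a bounded $Z$ with $\inf_t\sigma(Z(t))>0$ in each of the following cases.

1. $q=2s+1$ and $\lambda>0$ is arbitrary. The gains at time $t$ use $x_d$ only up to time $t+T_1$.
2. $x_d$ is periodic, $q=2s+1$, $\lambda>0$ is arbitrary, and $W=RY_d^\top$ for almost any constant $R\in\mathbb R^{q\times p}$.
3. $x_d$ is periodic, $q=2s$, $W=RY_d^\top$ for almost any constant $R$, and $\lambda$ is sufficiently small, depending on $R$.

*Proof.*

*Part 1 – Genericity.* Let $f_0$ and $f_1$ be Lipschitz maps, into $\mathbb R^q$ and $\mathbb R^p$, from a finite union of compact manifolds of dimension less than $q$. We claim that, for almost every $R$, $f_0(y)+Rf_1(y)\neq0$ whenever $f_1(y)\neq0$.

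Indeed, where the $j$th entry of $f_1$ is nonzero, the equation $f_0+Rf_1=0$ expresses column $j$ of $R$ as a locally Lipschitz function of $y$ once the other columns are fixed. The image of that function is null in $\mathbb R^q$, and Fubini's theorem proves the claim. Note that $\Sigma$ is a finite union of spheres of dimension $2s-1$.

*Part 2 – Periodic references.* Take $Z=RG$, where
$$
G(t):=\int_0^\infty\exp(-2\lambda\tau)\,(Y_d^\top Y_d)(t-\tau)\,d\tau
$$
and $Y_d$ is extended periodically. By (4), $G(t)v\ne0$ for $v\in\Sigma$. Part 1 with $y=(t,v)$ and compactness give case 2.

For case 3, let $\bar G$ be the mean of $Y_d^\top Y_d$ over a period. Part 1 with $y=v$ gives $\sigma(R\bar G)>0$. The claim follows because $2\lambda G(t)\to\bar G$ uniformly as $\lambda\to0$.

*Part 3 – General references.* On $[jT_1,(j+1)T_1]$ take $W(t)=\chi(t-jT_1)R_jY_d(t)^\top$ with $\|R_j\|\le1$. Then $W$ is bounded and Lipschitz, and the ball $\|Z\|\le B:=\bar Y^2/(2\lambda)$ is invariant.

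The translates of $Y_d$ to $[0,T_1]$ lie in the set $\mathcal K$ of $L$-Lipschitz matrix functions that are bounded by $\bar Y$ and satisfy (4) on $[1,T+1]$. This set is compact in the uniform norm. For an initial value $Z_0$, a regressor $\Phi\in\mathcal K$, and a matrix $R$, the solution on one window is
$$
Z(\tau)=\exp(-2\lambda\tau)Z_0+RG_\Phi(\tau),\qquad G_\Phi(\tau):=\int_0^\tau\exp(-2\lambda(\tau-\varsigma))\,(\chi\Phi^\top\Phi)(\varsigma)\,d\varsigma .
$$
By Part 1, for almost every $R$ and all $v\in\Sigma$, we have $Z(\tau)v\neq0$ whenever $G_\Phi(\tau)v\ne0$. Hence $\sigma(Z(T_1))>0$. If also $\sigma(Z_0)>0$, then $\sigma(Z(\tau))>0$ for all $\tau$.

The function $\max_{\|R\|\le1}\sigma(Z(T_1))$ is therefore continuous and positive on $\{\|Z_0\|\le B\}\times\mathcal K$. It strictly exceeds some $\sigma_1>0$ there. On the compact subset where $\sigma(Z_0)\ge\sigma_1$, define
$$
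S(Z_0,\Phi):=\sup\Big\{\min_\tau\sigma(Z(\tau)):\ \|R\|\le1,\ \sigma(Z(T_1))>\sigma_1\Big\}.
$$
The feasible matrices $R$ form a set of positive measure, so $S>0$. A feasible $R$ remains feasible for nearby data, so $S$ is lower semicontinuous. Hence $S>\sigma_0$ for some $\sigma_0>0$.

Start from $Z(0)$ with $\|Z(0)\|\le B$ and $\sigma(Z(0))\ge\sigma_1$; one of the terminal values above will do. The $R_j$ can then be chosen successively so that $\sigma(Z)\ge\sigma_0$ at all times and $\sigma(Z)>\sigma_1$ at the end of each window. ∎

## IV. Stability Analysis

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and $q\ge2s$. For every gain $k$ allowed by (5), the Lipschitz controller (5), (7), (16) has the following properties.

1. It learns $\Theta$ exponentially, with $h(t,\theta)=A\theta$ and $\lambda=(\ln2)/H$.
2. The estimate is $s$-sparse at all times. If $d=0$, then after a finite time its support contains that of $\theta$, with equality if $\|\theta\|_0=s$.
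3. If the same controller is used with a reference that respects the bounds $\bar Y$ and $L$ but violates (4), then $e$, $\hat\theta$, and $\zeta$ remain bounded.

*Proof.*

*Part 1 – A growth bound.* The closed loop is locally Lipschitz, $\|e\|\le r_e$, and $\|\dot\zeta\|\le\rho$ grows at most linearly in $\zeta$. Hence solutions are global, and Lemma 3 applies.

Let $N:=\|z\|+m$, which is within constant factors of $\|e\|+\|z\|$. By (8) and (9), $\rho\le CN$ and $\dot N\le2C^2(N+\|d\|)$. If $\|d\|\le d^*$ on $[t_1,t_2]$, then
$$
N(t_2)\le(N(t_1)+d^*)\exp(2C^2(t_2-t_1)).\tag{18}
$$

*Part 2 – Contraction over one epoch.* Say that the state is *at scale $\delta$* if $\|z\|\le\delta$ and $m\le r\delta/4$. Suppose that it is at a scale $\delta\in\Delta_j$ at time $jH$, and that $\|d\|\le\eta\delta$ during the epoch. We show that it is at scale $\delta/2\in\Delta_{j+1}$ at time $(j+1)H$.

Inequalities (8)–(10) are homogeneous. After dividing $\zeta,A\theta,\rho,m,d$ by $\delta$ and shifting time, we may take $\delta=1$ and $j=0$.

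By (18), $\rho\le M$ throughout the epoch. Thus $\phi(\rho)=1$, and the terms of (16) with scale greater than one vanish. The terms with smaller scale contribute at most $\eta$, so
$$
\|\dot\zeta-F_0(t,\zeta,\rho)\|\le\eta .
$$
By (9), (15), and the choice of $\beta$,
$$
m(t)\le\frac r4\exp(-kt)+\frac Ck(\beta+2\eta)\le\frac r4\exp(-kt)+\frac r{16}.
$$
Hence $m\le r/2$ throughout and $m(H)\le r/8$.

Let $\bar\zeta$ solve $\dot{\bar\zeta}=F_0(t,\bar\zeta,\rho(t))$ with $\bar\zeta(0)=\zeta(0)$, where $\rho$ is the actual closed-loop residual. Gronwall's inequality gives $\|\zeta-\bar\zeta\|\le\eta'$. By (8), (10), and (15), the signal $\bar z:=\bar\zeta-A\theta$ satisfies (12). Lemma 4 then gives $\|z(H)\|\le1/4+\eta'\le1/2$.

*Part 3 – Iteration.* Fix $t\ge t_0$ and let $d^*:=\sup_{[t_0,t]}\|d\|$. Let $l$ be the number of complete epochs in $[t_0,t]$, so that $l\ge(t-t_0)/H-2$. If $l=0$, then (18) gives (3).

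Otherwise, let the first complete epoch have index $j$, and put
$$
\delta^*:=\frac{4N(jH)}r+\frac{2^ld^*}\eta .
$$
If $\delta^*=0$, then $N(t)=0$ by (18). If $\delta^*>0$, choose $\delta\in\Delta_j$ with $\delta^*\le\delta\le2^K\delta^*$. Part 2 applies to the $l$ epochs in turn and gives
$$
N((j+l)H)\le2^{1-l}\delta\le2^{K+1}\Big(2^{-l}\,\frac{4N(jH)}r+\frac{d^*}\eta\Big).
$$
Applying (18) to the two incomplete epochs and using $\|\tilde\theta\|\le L_D\|z\|$ proves (3). Statement 2 follows from (3) and $\hat\theta\in\Theta$.

*Part 4 – Loss of excitation.* Inequalities (8) and (9) do not use (4). For $\tau\in I=[t,t+T_1]$,
$$
\|z(t)\|\le\rho(\tau)+2r_\theta\|A\|+\int_I\rho .
$$
Since $C\ge1+T_1$, inequality (10) holds with $\|d\|$ replaced by $\bar d+2r_\theta\|A\|$. Parts 1–3, with this constant as $d^*$, bound $N$. ∎

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, and take $q,\lambda,W,Z$ from any case of Lemma 5. For all sufficiently large $k$, the Lipschitz controller (5), (17) learns $\Theta$ exponentially at rate $\lambda$, with $h(t,\theta)=Z(t)\theta$.

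*Proof.* The error $z=\zeta-Z\theta$ satisfies $\dot z=-2\lambda z+W(ke-Y_d\tilde\theta)$. Let $\xi:=z+We$. By (6), the terms containing $k$ cancel, and
$$
\dot\xi=-2\lambda\xi+(2\lambda W+\dot W)e+W\big((Y(x)-Y_d)\tilde\theta+d\big).
$$
We have $\|(Y(x)-Y_d)\tilde\theta\|\le2r_\theta L\|e\|$ and $\|\tilde\theta\|\le L_D\|z\|$. Hence there is a constant $C_1>0$, independent of $k$, such that almost everywhere
$$
\tfrac d{dt}\|\xi\|\le-2\lambda\|\xi\|+C_1(\|e\|+\|d\|),\qquad
\tfrac d{dt}\|e\|\le-k\|e\|+C_1(\|\xi\|+\|e\|)+\|d\| .
$$
Let $V:=\|\xi\|+(\lambda/C_1)\|e\|$. If $k\ge C_1^2/\lambda+C_1+\lambda$, then
$$
\dot V\le-\lambda V+(C_1+\lambda/C_1)\|d\| .
$$
Since $V$ is within constant factors of $\|e\|+\|z\|$, inequality (3) follows. ∎

## V. Necessity Analysis

The set $\Theta$ has dimension $s$, so a dimension count would suggest $s$ integrators. The factor of two comes from the way its coordinate subspaces meet.

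**Lemma 6.** There is a continuous map $\omega:S^{2s-1}\to\Theta$ with $\|\omega(y)-\omega(-y)\|\ge r_\theta$ for all $y$.

*Proof.* Let $n_1,n_2,n_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$. For $y\in\mathbb R^2$, let $f_j(y):=(n_j^\top y-\|y\|/2)_+$. These functions are positive on three disjoint open sectors, and $f_j(y)f_j(-y)=0$. If $y\ne0$ lies in none of the sectors, then $-y$ is a positive multiple of some $n_j$.

Consequently, $\gamma(y):=(f_1(y)-f_2(y),\,f_3(y))$ has at most one nonzero entry, and $\gamma(y)^\top\gamma(-y)\le0$. The vectors $\gamma(y)$ and $\gamma(-y)$ vanish together only if $y=0$.

For a unit vector $y=(y_1,\dots,y_s)\in(\mathbb R^2)^s$, define
$$
\omega_0(y):=(\gamma(y_1),\dots,\gamma(y_s),0,\dots,0),\qquad
\omega(y):=\frac{r_\theta\,\omega_0(y)}{\max\{\|\omega_0(y)\|,\|\omega_0(-y)\|\}} .
$$
The vectors $\omega(y)$ and $\omega(-y)$ lie in $\Theta$ and have a nonpositive inner product, and one of them has norm $r_\theta$. ∎

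The order bound needs much less than Definition 1. It assumes no convergence rate and no robustness.

**Theorem 3.** Suppose that Assumption 1 holds and that a controller (2) has order $q<2s$. Let $d=0$ and $e(0)=0$, and fix $\zeta(0)$. Suppose that all solutions, for all $\theta\in\Theta$, remain in one bounded set. Let $E(t)$ and $\tilde E(t)$ be the suprema of $\|e(t)\|$ and $\|\tilde\theta(t)\|$ over these solutions.

1. If $E(t)\to0$, then $\liminf_{t\to\infty}\tilde E(t)\ge r_\theta/2$.
2. If the controller is Lipschitz and Assumption 2 holds, then $E(t)\not\to0$.

*Proof.*

*Part 1 – Two distant parameters share a controller state.* Fix $t>0$. We show that there are $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|\ge r_\theta$, and corresponding solutions, such that $\zeta(t)=\zeta'(t)$.

Let all solutions $w=(e,\zeta)$ lie in the ball of radius $B$. In the closed-loop right-hand side, replace $w$ by its projection onto the ball of radius $B+1$. This does not change the solutions from the given initial state, and it makes the right-hand side bounded on $[0,t]\times\mathbb R^{n+q}$.

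We use two facts about bounded upper semicontinuous maps with compact convex values. First, such a map has locally Lipschitz approximations, with the same bound, whose graphs lie within $1/l$ of its graph [21, Thm. 1.12.1]. Second, uniform limits of solutions of the approximating equations solve the inclusion [21, Thm. 1.4.1].

Replace the truncated $\mathcal F$ by its $l$th approximation. Solutions are now unique and continuous in $\theta$. Thus the map from $y$ to the value of $\zeta(t)$ for the parameter $\omega(y)$ is continuous from $S^{2s-1}$ to $\mathbb R^q$. Since $q\le2s-1$, the Borsuk–Ulam theorem [19] gives a point $y_l$ at which this map takes the same value as at $-y_l$.

By compactness and the Arzelà–Ascoli theorem, the points $y_l$ and both trajectories converge along a subsequence. The plant term converges uniformly, so the limits are the required solutions.

*Part 2 – Identification.* The two solutions satisfy $\zeta(t)=\zeta'(t)$ and $\|e(t)-e'(t)\|\le2E(t)$. If $E(t)\to0$, equicontinuity of $D$ gives $\|\hat\theta(t)-\hat\theta'(t)\|\to0$. Hence $r_\theta\le2\tilde E(t)+o(1)$.

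*Part 3 – Tracking.* Let the controller be Lipschitz, and put $E^*(t):=\sup_{\tau\ge t}E(\tau)$. Gronwall's inequality for the $\zeta$-equation gives $\|\zeta-\zeta'\|=O(E^*(t))$ on $[t,t+T_1]$, uniformly in $t$. On that interval, therefore,
$$
\dot e-\dot e'=Y_d(\theta-\theta')+O(E^*(t)).
$$
Lemma 2 gives $r_\theta=O(E^*(t))$, so $E^*(t)$ cannot tend to zero. ∎

For comparison, the constant estimate $\hat\theta=0$ has worst-case error $r_\theta$. The preceding results combine into the main theorem.

**Theorem 4.** Under Assumption 1, the following statements are equivalent.

1. Some controller (2) of order $q$ learns $\Theta$ exponentially.
2. Some Lipschitz controller of order $q$ learns $\Theta$ exponentially.
3. $q\ge2s$ and Assumption 2 holds.

*Proof.* Theorem 1 shows that statement 3 implies statement 2, which implies statement 1. Assume statement 1. By (3), the solutions considered in Theorem 3 are uniformly bounded, and $E$ and $\tilde E$ tend to zero. Hence $q\ge2s$.

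To prove (4), let $v\in\Sigma$ and $\epsilon:=\min\{r_\theta,\bar d/\bar Y\}$. Splitting the support of $v$, write $\epsilon v=\theta-\theta'$ with $\theta,\theta'\in\Theta$.

Take a solution for the parameter $\theta$, with $d=0$, starting from $(0,h(t_0,\theta))$. By (3), it has $e\equiv0$ and $\hat\theta\equiv\theta$. It is also a solution for the parameter $\theta'$ with the admissible disturbance $d=\epsilon Y_dv$. Applying (3) to $\theta'$ gives
$$
\epsilon\le2c\,\sup\|h\|\,\exp(-\lambda T)+c\,\epsilon\max_{[t_0,t_0+T]}\|Y_dv\| .
$$
Choose $T>0$, independently of $t_0$ and $v$, so that the first term is at most $\epsilon/2$. The maximum is then at least $1/(2c)$. Hence $\|Y_dv\|\ge1/(4c)$ on a subinterval of length $\min\{T,1/(4cL)\}$, which proves (4). ∎

**Theorem 5.** Suppose that Assumption 1 holds and that a differentiable controller of order $q$ learns $\Theta$ exponentially. Then $q\ge p$, and there are $T,\mu>0$ such that (4) holds for every unit vector $v\in\mathbb R^p$.

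*Proof.* Let $d=0$. For $\theta=0$, inequality (3) shows that $(e,\zeta)=(0,h(t,0))$ is a solution with $\hat\theta\equiv0$. Along it, let $\mathcal J(t)$ be the Jacobian of $\mathcal F$, and let $D_e(t)$ and $D_\zeta(t)$ be the partial Jacobians of $D$. These are bounded because the controller is Lipschitz and $h$ is bounded. Define
$$
X=\begin{bmatrix}X_e\\X_\zeta\end{bmatrix}\in\mathbb R^{(n+q)\times p},\qquad
\dot X=\mathcal JX+\begin{bmatrix}Y_d\\0\end{bmatrix},\qquad X(t_0)=0 .\tag{19}
$$

Let $b_j$ be the $j$th coordinate vector. Run the closed loop from $(0,h(t_0,0))$ with $\theta=\epsilon b_j\in\Theta$, and put $w:=(e,\zeta-h(t,0))$. On a fixed interval $[t_0,t_0+T]$, Gronwall's inequality gives $w=O(\epsilon)$. The linearization remainder divided by $\epsilon$ is bounded and tends to zero pointwise. By dominated convergence and Gronwall's inequality, $w/\epsilon\to Xb_j$ as $\epsilon\downarrow0$.

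Let $L_h$ be the Lipschitz constant of $h$, so that $\|z(t_0)\|\le L_h\epsilon$. Dividing (3) by $\epsilon$ and passing to the limit gives, at time $t_0+T$,
$$
\|X_eb_j\|+\|b_j-(D_eX_e+D_\zeta X_\zeta)b_j\|\le cL_h\exp(-\lambda T),\qquad j=1,\dots,p .
$$
For a sufficiently large $T$, independent of $t_0$, it follows that $\|I_p-D_\zeta X_\zeta\|\le1/2$. Thus $D_\zeta X_\zeta$ has rank $p$, and $q\ge p$.

Variation of constants in (19) also gives, for every $v\in\mathbb R^p$,
$$
\tfrac12\|v\|\le\|D_\zeta X_\zeta v\|\le C_2\int_{t_0}^{t_0+T}\|Y_dv\|,
$$
with $C_2$ independent of $t_0$. The Cauchy–Schwarz inequality completes the proof. ∎

## VI. Application to Analytic Libraries

For analytic libraries, Assumption 2 can be met with a number of frequencies that does not depend on $p$.

**Proposition 1.** Suppose that $Y$ is real analytic and that any $2s$ of its columns are linearly independent as functions on $\mathbb R^n$. Then Assumption 2 holds for almost every choice of the coefficients $a_l,b_l\in\mathbb R^n$ in
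$$
x_d(t)=a_0+\sum_{l=1}^s(a_l\cos lt+b_l\sin lt).\tag{20}
$$

*Proof.* Let $Y_S$ consist of $2s$ columns. By independence, points $x_1,\dots,x_{2s}$ can be chosen successively so that the common kernel of the matrices $Y_S(x_i)$ is trivial. Hence $\det\sum_iY_S(x_i)^\top Y_S(x_i)$ is an analytic function that is not identically zero.

For distinct $t_1,\dots,t_{2s}\in[0,2\pi)$, the linear map from the coefficients to $(x_d(t_i))_i$ is onto, by trigonometric interpolation. Thus, outside a null set of coefficients, these determinants are nonzero for all $S$. Then $\int_0^{2\pi}\|Y_dv\|^2>0$ for every $v\in\Sigma$. Compactness and periodicity give (4). ∎

Consider a polynomial library of the type used in [6], in which each of the $n\ge2$ equations may contain any monomial of degree at most $\ell$. Along (20), the monomials are trigonometric polynomials of degree at most $s\ell$, so they span at most $2s\ell+1$ dimensions. There are at least $(\ell+1)(\ell+2)/2$ monomials, which exceeds $2s\ell+1$ when $\ell\ge4s$.

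For such libraries, no reference (20) is PE, and no history stack recorded on the reference has full rank. By Theorem 5, no differentiable controller of any order learns $\Theta$ exponentially. By Proposition 1 and Theorem 1, a Lipschitz controller with $2s$ integrators does so for almost every such reference, however large $\ell$ is.

## VII. Discussion

Theorems 4 and 5 bear directly on the smoothing question raised in [6]. Discontinuity can be removed at no cost in order or excitation. Full smoothing, however, forfeits both savings under Definition 1. The example in [6] has $s=5$ and $p=20$. For any sparsely exciting reference its minimal order is $10$, and this number is unchanged when the library is enlarged, as long as Assumption 2 holds.

Persistent excitation appears because Definition 1 requires recovery from every controller state at every time. A frozen history stack does not have this property, since an error in its contents is never forgotten. The first statement of Theorem 3 makes no excitation assumption, so it also applies to designs based on finite excitation whose memory consists of integrators.

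The order counts only states driven by measurements. The clock in (16) and the reference-dependent gains in (17) are not counted, and the lower bounds allow both. Controllers with jumps or delays, including the stack-selection logic of [6], are outside the class (2).

The constructions have practical costs. The law (16) uses the excitation constants $T$ and $\mu$, and its number of probes per epoch grows exponentially with $q$, so its guaranteed rate is very small. The law (17) is simpler and can be fast, but it needs the reference in advance and a large gain. In both laws, the decoder of Lemma 1 optimizes over all supports.

Low order also has an unavoidable cost in conditioning. There are at least $(p/4s)^{s/2}$ supports of size $s$ with pairwise intersections smaller than $s/2$ [12, Lemma 10.12]. Their indicator vectors, scaled to norm $r_\theta$, are $r_\theta$-separated. If $D$ is $L_D$-Lipschitz in $\zeta$, the identity $D(t,0,h(t,\theta))=\theta$ and a volume comparison give
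$$
\big(1+2L_D\sup\|h\|/r_\theta\big)^q\ge(p/4s)^{s/2}.
$$
Keeping this conditioning bounded as $p/s$ grows therefore requires $q$ to be at least of order $s\log(p/s)$.

## VIII. Conclusion

For fully actuated plants with $s$-sparse dynamics over a library of $p\ge2s$ functions, robust exponential tracking and identification by a controller of the form (2) are possible exactly when the controller has at least $2s$ integrators and every $2s$ columns of the library are persistently exciting. A Lipschitz law attains both limits, sliding modes improve neither, and differentiable laws require $p$ integrators and full excitation. Open questions include whether order $2s$ can be attained without a clock, and what order is needed when the update law must be computable in polynomial time.
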